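\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}
\newtheorem{real}{Realization}

\title{\LARGE \bf Optimal Steady-State Entanglement via Cascaded\\ Linear Quantum Systems with a Lossy Link}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much steady-state entanglement two stable, time-invariant linear quantum systems can share when the first is driven by vacuum and feeds the second through a one-way link of transmissivity $\eta$. For pure loss and $N$ modes on each side, auxiliary modes included, the supremum of the logarithmic negativity is $(N-1)\ln\frac{1+\eta}{1-\eta}+\frac12\ln\frac{1+3\eta}{1-\eta}$. The supremum of the forward Gaussian steering is $(N-\frac12)\ln\frac{1}{1-\eta}$, exactly half a mode less than pulsed transmission gives. The bounds allow all quadratic Hamiltonians, all linear couplings and any number of equally attenuated channels. They are approached by single-channel cascades of one-mode oscillators. Thermal links and unequal numbers of modes are also solved, and two-mode squeezed states serve as an example.
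\end{abstract}

\section{INTRODUCTION}

Entangled Gaussian states shared between distant sites are the basic resource of continuous-variable quantum communication~\cite{W12}. Reservoir engineering can supply them as steady states~\cite{KY12}. Cascaded systems suit this task, because the sites interact only through a travelling field~\cite{SRZ12,MPC11,T13}.

Ma, Woolley, Petersen and Yamamoto~\cite{M14,M18} proved that every pure Gaussian state is the steady state of a cascade of one-mode oscillators, and they proposed this as a way to distribute entanglement over long distances. Their links are lossless, and they did not optimize over realizations. Suppose instead that a link of transmissivity $\eta<1$ separates $N$ upstream modes from $N$ downstream modes. Their general construction then yields a logarithmic negativity of at most $\frac N2\ln\frac1{1-\eta}$, whatever the target state; see Section~\ref{sec:example}. We ask how far this can be improved.

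Two benchmarks are known. First, sending halves of strongly squeezed pairs through the link gives $\ln\frac{1+\eta}{1-\eta}$ per pair, and Gaussian coding cannot raise this value~\cite{HW01,NFC09}. Second, Huang \emph{et al.}~\cite{H18} studied two cascaded oscillators with beam-splitter and parametric couplings in the rotating wave approximation. They found the lower bound $\sqrt{(1-\eta)/(1+3\eta)}$ for a normalized Einstein--Podolsky--Rosen variance. Related work optimizes two-mode entanglement for fixed dissipators~\cite{LGR20}. These results leave open whether the square root is a feature of one model or a constraint on all stable cascades.

This paper solves the optimization over all stable, time-invariant, vacuum-driven linear cascades whose link attenuates every channel equally. For pure loss and $N$ modes on each side, the supremum of the logarithmic negativity is
\begin{equation}\label{eq:intro}
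(N-1)\ln\frac{1+\eta}{1-\eta}+\frac12\ln\frac{1+3\eta}{1-\eta}.
\end{equation}
The suprema of the forward and backward Gaussian steering are
\begin{equation}\label{eq:intro2}
\Big(N-\frac12\Big)\ln\frac1{1-\eta},\qquad
\Big(N-\frac12\Big)\ln^{+}\frac{\eta}{1-\eta}.
\end{equation}
Thus all modes but one can approach the limit of the link, while the last always obeys a square-root law. The obstruction is stability: if all $N$ modes reached or passed that law, the upstream drift matrix would have nonnegative trace. The suprema are approached within the architecture of~\cite{M14}, with a single channel.

\textit{Notation:} The superscripts $\top$, $\#$ and $\dagger$ denote the transpose, entrywise conjugate and conjugate transpose, and $\ast$ denotes an operator adjoint. We write $\ln^{+}x=\max\{0,\ln x\}$. The matrix $J$ is block diagonal with blocks $\left[\begin{smallmatrix}0&i\\-i&0\end{smallmatrix}\right]$, and its size follows from the context. Hence $J^{\dagger}=J$, $J^2=I$ and $J^{\top}=-J$.

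\section{Preliminaries}

This section introduces the entanglement measures and the network model, together with two lemmas.

\subsection{Entanglement of Gaussian States}

Let $\hat x=\sqrt2(\hat q_1,\hat p_1,\hat q_2,\hat p_2,\dots)^{\top}$. The covariance matrix $V$ of a zero-mean state is defined by $\langle\hat x\hat x^{\top}\rangle=V+J$, so the vacuum has $V=I$. The uncertainty principle gives $V\pm J\ge0$ and $V>0$.

Divide the modes into a first group of $N\ge1$ and a second group of $N'\ge1$. Fix weights $a,b\ge0$ with $\max\{a,b\}=1$, and put
\[
S=(-aJ)\oplus(bJ).
\]
Let $\nu_1\le\nu_2\le\cdots$ be the reciprocals of the positive eigenvalues of $V^{-1/2}SV^{-1/2}$, continued by $+\infty$. Define
\[
E_{a,b}=\sum_{k:\,\nu_k<1}\ln(1/\nu_k).
\]
For $a=b=1$, the finite $\nu_k$ are the symplectic eigenvalues of the partial transpose, so $E_{1,1}$ is the logarithmic negativity~\cite{VW02}. For $(a,b)=(0,1)$ and $(1,0)$, they are the symplectic eigenvalues of the two Schur complements of $V$. Hence $E_{0,1}$ is the Gaussian steering from the first group to the second (forward), and $E_{1,0}$ is the backward steering~\cite{K15}.

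We use the following consequence of Sylvester's law of inertia. For $\nu>0$, we have $\nu_k\le\nu$ if and only if $V-\nu S$ is nonpositive on some $k$-dimensional subspace. Likewise, $\nu_k<\nu$ if and only if it is negative definite on such a subspace.

\subsection{Cascades with a Lossy Link}

The \emph{sender} is an $N$-mode linear quantum system coupled to $m$ vacuum channels:
\[
d\hat x_1=A\hat x_1dt+B\,d\hat w,\qquad d\hat y=C\hat x_1dt+d\hat w,
\]
where $d\hat w\,d\hat w^{\top}=(I+J)dt$. The matrices are real. They arise from a quadratic Hamiltonian and linear coupling operators exactly when~\cite{JNP08}
\begin{equation}\label{eq:PR}
AJ+JA^{\top}+BJB^{\top}=0,\qquad C^{\top}=-JBJ.
\end{equation}
The \emph{receiver} is an $N'$-mode linear quantum system driven by the attenuated output:
\[
d\hat x_2=A_2\hat x_2dt+B_2\big(\sqrt\eta\,d\hat y+\sqrt{1-\eta}\,d\hat w'\big),
\]
with $A_2J+JA_2^{\top}+B_2JB_2^{\top}=0$. Here $0<\eta<1$, and $\hat w'$ is an independent thermal field of occupation $\bar n\ge0$. Put
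\[
\sigma=(1-\eta)(2\bar n+1),\qquad \varepsilon=\sigma/\eta .
\]
Pure loss is the case $\sigma=1-\eta$.

We call this network a \emph{stable lossy cascade} if $A$ and $A_2$ are Hurwitz. The number $m$ is arbitrary, and interactions within each station are unrestricted. Every mode counts toward $N$ or $N'$, including any mode that serves as a source of squeezed light. The steady state is Gaussian, and $\mathcal AV+V\mathcal A^{\top}+\mathcal B\mathcal B^{\top}=0$, where
\[
\mathcal A=\begin{bmatrix}A&0\\ \sqrt\eta B_2C&A_2\end{bmatrix},\qquad
\mathcal B=\begin{bmatrix}B&0\\ \sqrt\eta B_2&\sqrt\sigma B_2\end{bmatrix}.
\]

A triple $(z,f,g)$ of complex vector functions of $\tau\ge0$ is called a \emph{trajectory} if $f\in L^2$ and
\[
\dot z=A^{\top}z+C^{\top}f,\qquad g=B^{\top}z+f .
\]
Since $A$ is Hurwitz, $z,g\in L^2$ and $z(\tau)\to0$. For real $\mu$, the cost of a trajectory is
\[
\mathcal C_\mu=\int_0^\infty\big(|g|^2+f^{\dagger}(\varepsilon I-\mu J)f\big)d\tau .
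\]

\begin{lem}\label{lem:traj}
(i) Any two trajectories satisfy
\begin{equation}\label{eq:flux}
\frac{d}{d\tau}\big(z_1^{\top}Jz_2\big)=f_1^{\top}Jf_2-g_1^{\top}Jg_2,
\end{equation}
and the same identity holds with $\dagger$ in place of $\top$.

(ii) For every trajectory and all real $\mu,\theta$,
\begin{multline}\label{eq:shift}
\mathcal C_\mu-\theta z(0)^{\dagger}Jz(0)\\
=\int_0^\infty\!\big(g^{\dagger}(I-\theta J)g+f^{\dagger}(\varepsilon I-(\mu-\theta)J)f\big)d\tau .
\end{multline}

(iii) For each $\zeta=(z_0,u_0)\in\mathbb C^{2N}\oplus\mathbb C^{2N'}$ there is a trajectory with $z(0)=z_0$ such that
\[
\mathcal C_\mu=\zeta^{\dagger}V\zeta-\eta\mu\,u_0^{\dagger}Ju_0\quad\text{for all real }\mu .
\]
If $u_0=0$, this trajectory has $f=0$.
\end{lem}

\begin{proof}
By~\eqref{eq:PR}, the derivative in~\eqref{eq:flux} equals
\[
-z_1^{\top}BJB^{\top}z_2-f_1^{\top}JB^{\top}z_2-z_1^{\top}BJf_2,
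\]
which is the stated expression. The conjugate of a trajectory is a trajectory, so (i) follows. Integration gives (ii).

For (iii), let $(z,u)=e^{\mathcal A^{\top}\tau}\zeta$ and $f=\sqrt\eta B_2^{\top}u$. The integral solution of the Lyapunov equation gives $\zeta^{\dagger}V\zeta=\mathcal C_0$. Moreover, $\frac{d}{d\tau}u^{\dagger}Ju=-f^{\dagger}Jf/\eta$, so $\eta\,u_0^{\dagger}Ju_0=\int_0^\infty f^{\dagger}Jf\,d\tau$.
\end{proof}

The receiver enters (iii) only through the input $f$. It can therefore be eliminated by the standard linear-quadratic regulator theorem.

\begin{lem}[\protect{\cite{LR95,ZDG96}}]\label{lem:LQ}
Let $A$ be Hurwitz, and let $r(z,f)$ be a Hermitian form with $r(z,f)\ge c|f|^2$ for some $c>0$. There are matrices $Q\ge0$, $R>0$ and $F$, with $A^{\top}+C^{\top}F$ Hurwitz, such that for all vectors $z,f$,
\[
r(z,f)+2\re\big[z^{\dagger}Q(A^{\top}z+C^{\top}f)\big]=|R^{1/2}(f-Fz)|^2 .
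\]
Consequently, the minimum of $\int_0^\infty r\,d\tau$ over trajectories starting at $z_0$ is $z_0^{\dagger}Qz_0$, and $f=Fz$ attains it.
\end{lem}

\section{Main Result}

We first prove an upper bound for every stable lossy cascade, and then construct cascades that approach it. Define
\[
\nu_\circ=\frac{\sigma}{b+\eta a},\qquad
\nu_\star=\sqrt{\frac{\sigma(\sigma+\eta)}{(b+\eta a)^2+\eta\sigma a^2}},
\]
and
\[
E^{\max}_{a,b}=\begin{cases}
(N-1)\ln^{+}\dfrac1{\nu_\circ}+\ln^{+}\dfrac1{\nu_\star},&N'\ge N,\\[2mm]
N'\ln^{+}\dfrac1{\nu_\circ},&N'<N.
\end{cases}
\]
For pure loss and $N'=N$, this gives~\eqref{eq:intro} and~\eqref{eq:intro2}.

\begin{thm}\label{thm:bound}
The steady state of every stable lossy cascade satisfies $E_{a,b}\le E^{\max}_{a,b}$. More precisely, if $\nu_\circ\ge1$ then $\nu_1\ge1$, and if $\nu_\circ<1$ then
\[
\nu_1\ge\nu_\circ,\qquad \nu_N>\nu_\star,\qquad \nu_{\min\{N,N'\}+1}\ge1 .
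\]
\end{thm}

\begin{proof}
The bound on $E_{a,b}$ follows from the bounds on the $\nu_k$. Those in Step~1 are of a known type; compare~\cite{NFC09,L19}. The new assertion is $\nu_N>\nu_\star$.

\emph{Step 1: the bounds imposed by the link and the mode numbers.}
For $\nu>0$, set $\theta=-a\nu$ and $\mu=b\nu/\eta$. Lemma~\ref{lem:traj}(iii) gives
\begin{equation}\label{eq:form}
\zeta^{\dagger}(V-\nu S)\zeta=\mathcal C_\mu-\theta z_0^{\dagger}Jz_0 .
\end{equation}
If $\nu=\min\{1,\nu_\circ\}$, then $|\theta|\le1$ and $0\le\mu-\theta\le\varepsilon$. Hence~\eqref{eq:shift} is nonnegative, and $\nu_1\ge\min\{1,\nu_\circ\}$. Next,
\begin{align*}
V-S&=(V-bJ)+(a+b)(J\oplus0)\\
&=(V+aJ)-(a+b)(0\oplus J).
\end{align*}
The first term in each line is nonnegative. So $V-S$ has at most $\min\{N,N'\}$ negative eigenvalues, which gives the last inequality of the theorem.

\emph{Step 2: elimination of the receiver.}
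Let $\nu_\circ<1$, and suppose for contradiction that $\nu_N\le\nu_\star$. From now on, $\theta=-a\nu_\star$ and $\mu=b\nu_\star/\eta$. Since $a\sigma<b+\eta a$, we have $-1<\theta\le0$. The definition of $\nu_\star$ reads
\[
(\mu-\theta)^2=\varepsilon(1+\varepsilon-\theta^2).
\]
It follows that $\mu-\theta>\varepsilon$. Also $\mu<1+\varepsilon$, because
\[
(1+\varepsilon-\theta)^2-(\mu-\theta)^2=(1+\varepsilon)(1-\theta)^2>0 .
\]
With $\lambda=\mu/(1+\varepsilon)\ge0$ and $\mu_\pm=\mu\pm\varepsilon$, we obtain
\begin{equation}\label{eq:ellipse}
-1<\theta<\mu_-<\lambda<1,\qquad(\lambda-\theta)^2=\varepsilon(1-\lambda^2).
\end{equation}

Apply Lemma~\ref{lem:LQ} to
\[
r=g^{\dagger}(I-\lambda J)g+\varepsilon f^{\dagger}(I-\lambda J)f,\qquad g=B^{\top}z+f,
\]
and put $P=Q+\lambda J$. By~\eqref{eq:shift} with $\lambda$ in place of $\theta$, the minimum of $\mathcal C_\mu$ over trajectories starting at $z_0$ is $z_0^{\dagger}Pz_0$. By Lemma~\ref{lem:traj}(i), for all vectors $z,f$,
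\begin{multline}\label{eq:square}
|g|^2+f^{\dagger}(\varepsilon I-\mu J)f+2\re\big[z^{\dagger}P(A^{\top}z+C^{\top}f)\big]\\
=|R^{1/2}(f-Fz)|^2 .
\end{multline}

We have $Q>0$. Indeed, $z_0^{\dagger}Qz_0=0$ forces $f=g=0$ on the optimal trajectory. Then $\zeta^{\dagger}V\zeta=0$ for $\zeta=(z_0,0)$, so $z_0=0$. Simultaneous diagonalization of $Q$ and $J$ now gives a $J$-orthogonal basis $v_1,\dots,v_{2N}$ and real numbers $\theta_j$ with $Pv_j=\theta_jJv_j$ and
\[
\begin{aligned}
v_j^{\dagger}Jv_j&=-1,&\theta_j&<\lambda&&(j\le N),\\
v_j^{\dagger}Jv_j&=+1,&\theta_j&>\lambda&&(j>N).
\end{aligned}
\]

By assumption, the form~\eqref{eq:form} is nonpositive on an $N$-dimensional subspace. The map $\zeta\mapsto z_0$ is injective there, since $z_0=0$ implies $\mathcal C_\mu=\int r\,d\tau\ge(1-\lambda)\zeta^{\dagger}V\zeta$. Hence $P-\theta J$ is nonpositive on an $N$-dimensional subspace. In the basis $v_j$, this form is diagonal, with entries $\theta-\theta_j$ for $j\le N$ and positive entries for $j>N$. Thus $\theta_j\ge\theta$ for all $j\le N$. In addition, \eqref{eq:shift} with $\mu_-$ in place of $\theta$ shows that $P-\mu_-J\ge0$. Therefore
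\begin{equation}\label{eq:range}
\theta\le\theta_j\le\mu_-,\qquad j=1,\dots,N .
\end{equation}

\emph{Step 3: $v_j^{\top}Jv_k=0$ for $j,k\le N$.}
Along an optimal trajectory, the nonnegative form~\eqref{eq:square} vanishes. So do its gradients with respect to $f^{\#}$ and $z^{\#}$:
\[
g+(\varepsilon I-\mu J)f+CPz=0,\qquad Bg+P\dot z+APz=0 .
\]
Put $\tilde z=JPz$ and $\tilde f=(\mu I-\varepsilon J)f$. Since $CJ=-JB^{\top}$, the first equation becomes
\begin{equation}\label{eq:companion}
Jg=B^{\top}\tilde z+\tilde f .
\end{equation}
Since $-JAJ=A^{\top}+JBJB^{\top}$, the second becomes
\[
\dot{\tilde z}=A^{\top}\tilde z+JBJ(B^{\top}\tilde z-Jg)=A^{\top}\tilde z+C^{\top}\tilde f .
\]
Thus $(\tilde z,\tilde f,Jg)$ is again a trajectory, which we call the companion.

Let $(z_j,f_j,g_j)$ be the optimal trajectory starting at $v_j$. Its companion starts at $\theta_jv_j$. Fix $j,k\le N$, and write
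\[
\Omega=v_j^{\top}Jv_k,\quad \Phi=\int_0^\infty\! f_j^{\top}Jf_k\,d\tau,\quad
\Psi=\int_0^\infty\! g_j^{\top}Jg_k\,d\tau .
\]
Integrate~\eqref{eq:flux} for the two optimal trajectories, then for their two companions, and finally for the sum of the two mixed pairs. Using $J^{\top}=-J$, we find
\begin{align*}
\Omega+\Phi&=\Psi,\\
\theta_j\theta_k\Omega+\mu_-\mu_+\Phi&=-\Psi,\\
(\theta_j+\theta_k)\Omega+(\mu_-+\mu_+)\Phi&=0 .
\end{align*}
Eliminating $\Psi$ gives, for both signs,
\[
(1\pm\theta_j)(1\pm\theta_k)\Omega+(1\pm\mu_-)(1\pm\mu_+)\Phi=0 .
\]
The function $\kappa(x)=(1-x)/(1+x)$ is strictly decreasing for $x>-1$, and $\kappa(\mu_-)>0$. By~\eqref{eq:range},
\[
\kappa(\theta_j)\kappa(\theta_k)\ge\kappa(\mu_-)^2>\kappa(\mu_-)\kappa(\mu_+).
\]
The two equations are therefore independent, and $\Omega=0$.

\emph{Step 4: $v_j^{\dagger}BJB^{\top}v_j\ge0$ for $j\le N$.}
Put $h=B^{\top}v_j$, $f=f_j(0)$ and $g=h+f$. Let $h_\pm$ and $f_\pm$ be the components in the eigenspaces $J=\pm1$. At $\tau=0$, equation~\eqref{eq:companion} gives
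\[
f_+=-\frac{1-\theta_j}{1-\mu_-}h_+,\qquad f_-=-\frac{1+\theta_j}{1+\mu_+}h_- .
\]
Since $Pv_j=\theta_jJv_j$, equation~\eqref{eq:square} and Lemma~\ref{lem:traj}(i) give
\[
g^{\dagger}(I-\theta_jJ)g+f^{\dagger}(\varepsilon I-(\mu-\theta_j)J)f=0 .
\]
Substitution yields $k_+|h_+|^2=k_-|h_-|^2$, where
\[
k_+=\frac{(1-\theta_j)(\mu_--\theta_j)}{1-\mu_-},\quad
k_-=\frac{(1+\theta_j)(\mu_+-\theta_j)}{1+\mu_+}.
\]
Here $k_->0$. Using $1-\mu_-=(1+\varepsilon)(1-\lambda)$ and $1+\mu_+=(1+\varepsilon)(1+\lambda)$, we compute
\[
k_--k_+=\frac{2}{1+\varepsilon}\Big(\varepsilon-\frac{(\lambda-\theta_j)^2}{1-\lambda^2}\Big).
\]
This is nonnegative by~\eqref{eq:ellipse} and~\eqref{eq:range}. Hence $h^{\dagger}Jh=|h_+|^2-|h_-|^2\ge0$.

\emph{Step 5: the sender is not stable.}
By Step~3, the vectors $v_1,\dots,v_N,v_1^{\#},\dots,v_N^{\#}$ form a $J$-orthogonal basis. The form $v^{\dagger}Jv$ equals $-1$ on the first $N$ of them and $+1$ on the others. Therefore
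\[
J=\sum_{j=1}^N\big(v_j^{\#}v_j^{\top}-v_jv_j^{\dagger}\big).
\]
Multiply the first equation of~\eqref{eq:PR} by $J$ and take the trace. Since $BJB^{\top}$ is antisymmetric, Step~4 gives
\[
\tr A=-\tfrac12\tr(JBJB^{\top})=\sum_{j=1}^Nv_j^{\dagger}BJB^{\top}v_j\ge0 .
\]
This is impossible for a Hurwitz matrix. Hence $\nu_N>\nu_\star$.
\end{proof}

\begin{thm}\label{thm:sharp}
Fix $N,N',\eta,\bar n$ and the weights $a,b$. There are stable lossy cascades with $E_{a,b}$ arbitrarily close to $E^{\max}_{a,b}$ that have a single channel and consist of one-mode oscillators in series, with no direct interaction Hamiltonians.
\end{thm}

\begin{proof}
We may assume $\nu_\circ<1$, since otherwise $E^{\max}_{a,b}=0$. Then $\nu_\circ<\nu_\star$. We use two channels at first, and merge them in the last step.

Let $\hat c_j$ and $\hat d_j$ be the annihilation operators of the sender and the receiver. For $\hat Z=\sum_jx_j\hat c_j+\sum_jy_j\hat d_j^{\ast}$, write $\hat Z^{\ast}=\zeta^{\dagger}\hat x$ and $\|\hat Z\|^2=\langle\hat Z\hat Z^{\ast}+\hat Z^{\ast}\hat Z\rangle$. Then
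\begin{equation}\label{eq:ratio}
\frac{\zeta^{\dagger}V\zeta}{\zeta^{\dagger}S\zeta}=\frac{\|\hat Z\|^2}{a|x|^2+b|y|^2}.
\end{equation}
If this ratio is at most $\nu$ on a $k$-dimensional space of operators, then $\nu_k\le\nu$.

Each oscillator is specified by a vector $\ell\in\mathbb R^2$ and a real frequency $\omega$. Its coupling vector and Hamiltonian are
\[
\begin{aligned}
\hat L&=(\ell_1\hat c,\ \ell_2\hat c^{\ast})^{\top},&\hat H&=-\omega\hat c^{\ast}\hat c&&\text{(sender)},\\
\hat L&=(\ell_1\hat d^{\ast},\ \ell_2\hat d)^{\top},&\hat H&=\omega\hat d^{\ast}\hat d&&\text{(receiver)}.
\end{aligned}
\]
Collect its incoming fields in $\hat W=(\hat A_1,\hat A_2^{\ast})^{\top}$, and let $\Lambda=\diag(1,-1)$. The equations of motion are
\begin{align*}
d\hat c&=(i\omega-\tfrac12\ell^{\top}\Lambda\ell)\hat c\,dt-\ell^{\top}\Lambda\,d\hat W,\\
d\hat d^{\ast}&=(i\omega+\tfrac12\ell^{\top}\Lambda\ell)\hat d^{\ast}dt+\ell^{\top}\Lambda\,d\hat W .
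\end{align*}
The outputs are $d\hat W+\ell\hat c\,dt$ and $d\hat W+\ell\hat d^{\ast}dt$, respectively. Below, $\hat W$ is the vacuum input of the whole cascade, and $\hat W'$ is the corresponding vector of link noises.

\emph{Step 1: one pair at $\nu_\star$.}
Let $e_\pm=(1,\pm1)^{\top}/\sqrt2$, $0<\gamma<1$ and $\rho,\chi>0$. Give $\hat c_1$ and $\hat d_1$ zero frequency and the respective vectors
\begin{equation}\label{eq:pair}
\ell=\rho\chi\,e_++\frac{\gamma}{\rho\chi}e_-,\qquad \ell'=\rho\,e_+-\frac1\rho e_- .
\end{equation}
Their amplitude decay rates are $\gamma$ and $1$. Put
\[
\hat Z_1=\hat d_1^{\ast}+x_1\hat c_1,\qquad x_1=\sqrt\eta\,\frac{\chi-\gamma/\chi}{1-\gamma}.
\]
When only these two oscillators are present,
\[
d\hat Z_1=-\hat Z_1dt+(\sqrt\eta\ell'-x_1\ell)^{\top}\Lambda\,d\hat W+\sqrt{1-\eta}\,\ell'^{\top}\Lambda\,d\hat W'.
\]
In the steady state,
\begin{equation}\label{eq:Z1}
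\|\hat Z_1\|^2=\tfrac12\big(|\sqrt\eta\ell'-x_1\ell|^2+\sigma|\ell'|^2\big).
\end{equation}
As $\gamma\to0$, we have $x_1\to\sqrt\eta\chi$, and~\eqref{eq:Z1} tends to
\[
\tfrac12\big[\rho^2\big(\sigma+\eta(\chi^2-1)^2\big)+\rho^{-2}(\sigma+\eta)\big].
\]
Choose $\chi^2=1+a\nu_\circ$ and $\rho^4=(\sigma+\eta)/(\sigma+\eta a^2\nu_\circ^2)$. The ratio~\eqref{eq:ratio} for $\hat Z_1$ then tends to
\[
\frac{\sqrt{(\sigma+\eta)(\sigma+\eta a^2\nu_\circ^2)}}{b+\eta a+\eta a^2\nu_\circ}=\nu_\star .
\]

\emph{Step 2: the remaining pairs at $\nu_\circ$.}
The oscillator $\hat c_1$ is also a strong squeezer at low frequencies. Its frequency response is
\[
T(\omega)=I-\frac{\ell\ell^{\top}\Lambda}{i\omega+\gamma},
\]
and $e_-^{\top}T(0)=-\gamma(\rho\chi)^{-2}e_+^{\top}$. So its rows $T_1,T_2$ satisfy
\begin{equation}\label{eq:T0}
|T_2(0)-T_1(0)|=\sqrt2\,\gamma/(\rho\chi)^2 .
\end{equation}

Choose distinct frequencies $\omega_2,\omega_3,\dots$ and $\delta>0$. After $\hat c_1$, place $\hat c_2,\dots,\hat c_N$, with frequencies $\omega_j$ and vector $(\sqrt{2\delta},0)^{\top}$. For $j\ge2$, give $\hat d_j$ the frequency $\omega_j$ and the vector $(0,\sqrt{2\delta})^{\top}$. The receiver is the series $\hat d_2,\dots,\hat d_{N'},\hat d_1$ if $N'\ge N$, and $\hat d_2,\dots,\hat d_{N'+1}$ otherwise. Every oscillator is damped, so the cascade is stable.

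An oscillator with index $j\ge2$ responds to its channel through the filter $-\phi_j$ and multiplies that channel by $\psi_j$, where
\[
\phi_j=\frac{\sqrt{2\delta}}{i(\omega-\omega_j)+\delta},\qquad
\psi_j=\frac{i(\omega-\omega_j)-\delta}{i(\omega-\omega_j)+\delta}.
\]
Let $n=\min\{N-1,N'\}$ and $\hat Z_j=\hat d_j^{\ast}-\sqrt\eta\,\hat c_j$ for $2\le j\le n+1$. In the frequency domain,
\[
\hat Z_j=-\phi_j\prod_{2\le k<j}\psi_k\,\big[\sqrt\eta\,(T_2-T_1)\hat W+\sqrt{1-\eta}\,\hat W_2'\big].
\]

Now let $\delta\to0$. We have $|\psi_k|=1$, and the probability measure $|\phi_j|^2d\omega/2\pi$ concentrates at $\omega_j$. Since $T$ is bounded and continuous,
\[
\|\hat Z_j\|^2\to\sigma+\eta\,|T_2(\omega_j)-T_1(\omega_j)|^2 .
\]
The filters of different $\hat Z_j$, $j\ge2$, concentrate at different points. Hence they become orthogonal and tend weakly to zero in $L^2$. Also $\psi_k\to1$ almost everywhere. If $\hat d_1$ is present, dominated convergence therefore shows that the filter of $\hat Z_1$ tends in $L^2$ to the one in Step~1. The Gram matrix of all the $\hat Z_j$ thus has a diagonal limit.

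The denominator of~\eqref{eq:ratio} is diagonal as well, since the $\hat Z_j$ involve disjoint modes. Its entries for $j\ge2$ equal $b+\eta a$. After $\delta\to0$, let all $\omega_j\to0$ through distinct values, and then let $\gamma\to0$. By~\eqref{eq:T0}, we obtain $\limsup\nu_k\le\nu_\circ$ for $k\le n$. If $N'\ge N$, we also obtain $\limsup\nu_N\le\nu_\star$. Together with Theorem~\ref{thm:bound}, this shows that $E_{a,b}$ approaches $E^{\max}_{a,b}$.

\emph{Step 3: one channel.}
Fix one of these cascades, with drift $\mathcal A$, diffusion $\mathcal D=\mathcal B\mathcal B^{\top}$ and steady covariance $V$. Replace every coupling vector by the sum of its two components. Add the local detunings $\Delta\hat M$, where $\hat M=\sum_j\hat c_j^{\ast}\hat c_j-\sum_j\hat d_j^{\ast}\hat d_j$. The decay rate of each oscillator is unchanged, so the new cascade is stable.

Its drift is $\Delta K+\mathcal A'$ and its diffusion is $\mathcal D'$. Here $\mathcal A'$ and $\mathcal D'$ do not depend on $\Delta$, and the antisymmetric matrix $K$ generates the rotation induced by $\hat M$. Let
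\[
\Pi X=\frac1{2\pi}\int_0^{2\pi}e^{\varphi K}Xe^{-\varphi K}d\varphi .
\]
The rotation multiplies all first components of the coupling vectors by one phase, and all second components by its conjugate. Each coupling term in the drift or diffusion is a product of a coupling coefficient and a conjugated one. Terms that mix the two components therefore acquire $e^{\pm2i\varphi}$ and average to zero. Hence $\Pi\mathcal A'=\mathcal A$ and $\Pi\mathcal D'=\mathcal D$.

The new steady covariance $V_\Delta$ satisfies
\[
\Delta[K,V_\Delta]+\mathcal A'V_\Delta+V_\Delta\mathcal A'^{\top}+\mathcal D'=0 .
\]
The map $X\mapsto[K,X]$ vanishes on the range of $\Pi$ and is invertible on its kernel. Thus $X_\Delta=V_\Delta-\Pi V_\Delta$ is $O((1+\|V_\Delta\|)/\Delta)$. Applying $\Pi$ to the equation gives
\[
\mathcal A(\Pi V_\Delta)+(\Pi V_\Delta)\mathcal A^{\top}+\mathcal D=O(\|X_\Delta\|).
\]
Since $\mathcal A$ is Hurwitz, $V_\Delta-V=O((1+\|V_\Delta\|)/\Delta)$. So $V_\Delta\to V$ as $\Delta\to\infty$, and the continuity of $E_{a,b}$ completes the proof.
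\end{proof}

\begin{rmk}
The pair in Step~1, a nearly undamped sender followed by a fast receiver, follows the noise-cancellation scheme of~\cite{H18}. Driving passive systems with two-mode squeezed light is also established~\cite{KC04,Z13}, as is the use of two sidebands as two channels~\cite{MPC11,H18}. The additional point here is that $\hat c_1$ can supply the squeezing for all the other pairs without giving up any of its own entanglement in the limit.
\end{rmk}

\section{Illustrative Example}\label{sec:example}

We compare two realizations over a pure-loss link, with $N'=N$ and $a=b=1$. A value $\nu$ is quoted in decibels as $-10\log_{10}\nu$. For $\eta=0.9$, we have $\nu_\star=1/\sqrt{37}$, or $7.84$~dB, and $\nu_\circ=1/19$, or $12.79$~dB.

\begin{real}
Take the cascade of~\cite[Theorem~1]{M14} for any pure Gaussian target, and insert the link after the $N$th oscillator. The lossless drift is $-I$, so $B_2C=0$ and the lossy drift is also $-I$. The link thus multiplies the off-diagonal blocks of the target covariance by $\sqrt\eta$ and preserves the diagonal blocks. This operation commutes with local symplectic transformations. These bring the target to a product of $N$ two-mode squeezed states with parameters $\alpha_j\ge0$~\cite{BR03}. The smaller eigenvalue of the $j$th pair becomes
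\[
\cosh2\alpha_j-\sqrt\eta\,\sinh2\alpha_j\ge\sqrt{1-\eta},
\]
with equality at $\tanh2\alpha_j=\sqrt\eta$, and the larger one is at least $1$. The best logarithmic negativity is therefore $\frac N2\ln\frac1{1-\eta}$. At $\eta=0.9$, this is $5$~dB per pair. The optimum~\eqref{eq:intro} is larger by a factor that tends to $2-1/N$ as $\eta\to1$, and to $4$ as $\eta\to0$.
\end{real}

\begin{real}
Let $N=1$, and use the two-channel pair~\eqref{eq:pair} with $\chi=1$ and $\rho^4=1+\eta(1+\gamma)^2/\sigma$. Then $x_1=\sqrt\eta$, and~\eqref{eq:ratio} and~\eqref{eq:Z1} give
\[
\nu_1\le\frac{\sqrt{\sigma\big(\sigma+\eta(1+\gamma)^2\big)}}{1+\eta}.
\]
For $\eta=0.9$ and $\gamma=0.1$, the right side is below $0.1815$, which corresponds to $7.41$~dB. A ratio of ten between the decay rates thus comes within $0.5$~dB of the limit for every one-mode sender, whatever the size of the receiver.
\end{real}

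\begin{rmk}
Suppose that all $N$ pairs must exceed $10$~dB, that is, $\nu_N<0.1$. Realization~1 requires a loss $1-\eta$ below $1\%$. By Theorem~\ref{thm:bound} and the construction for Theorem~\ref{thm:sharp}, some stable lossy cascade with $N$ sender modes succeeds exactly when $1-\eta<4/103\approx3.9\%$. With one more sender mode, the threshold becomes $2/11\approx18.2\%$. Further modes and channels do not raise it.
\end{rmk}

\section{CONCLUSIONS}

We have found the suprema of the steady-state logarithmic negativity and Gaussian steering for stable, time-invariant, vacuum-driven linear cascades with a uniformly lossy link. Stability holds one of the sender's modes to a square-root law, while all the others can approach the limit of the link. One-mode oscillators on a single channel approach the optimum, so direct interactions within the stations and additional channels do not increase it. The construction uses vanishing decay rates and unbounded photon numbers. The optimum at a prescribed relaxation time or energy remains open, as does the effect of a return link.

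\end{document}
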